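\documentclass[12pt]{article}

\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage{natbib}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem*{assumption*}{Assumption}
\newtheorem{example}{Example}[section]

\DeclareMathOperator{\clr}{clr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\id}{id}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\numberwithin{equation}{section}

\begin{document}

\title{Cointegrated Density-Valued Autoregressions with Random Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A time series of probability densities can be modeled as an autoregression in a Bayes space. The Granger-Johansen representation theorem then separates its stochastic trends from its stationary part, provided that the autoregressive operators are constant and satisfy a spectral condition. We extend the theorem to operators that form a stationary ergodic sequence, and we prove a converse. For nondegenerate innovations, a solution with stationary $d$th differences exists if and only if every solution of the homogeneous equation with subexponential growth is a polynomial of degree less than $d$. In that case the law of motion has a common trends representation. Otherwise no solution has $d$th differences that are bounded in probability. We assume logarithmic moments and a weak form of compactness that permits infinitely many trends. The I(1) condition and the residue formula are also extended. The results hold in separable Banach spaces, including a space of proper densities with unbounded support.
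\end{abstract}

\section{Introduction}\label{intro}

The Granger-Johansen representation theorem writes an autoregressive process with a unit root as the sum of cumulated innovations, a stationary process and a term fixed by initial values \citep{Johansen1991,Johansen1995}. Interest in infinite dimensional versions grew out of the study of nonstationary densities by \cite{Chang2016}. Building on \cite{BSS2017}, \citet[Proposition 4.2]{Seo2017} proved such a version for AR($p$) processes in a Bayes Hilbert space. If the autoregressive operators are compact and $z=1$ is the only root in the closed unit disk, there is an I($d$) solution. Moreover $d=1$ exactly when an analogue of Johansen's condition holds, and the loading of the trend is then given by a residue formula.

That result has since been sharpened several times. \cite{BS2020} treated the I(2) case, \cite{FP2020} characterized every order of integration for unit roots of finite type, and \cite{Seo2023} removed compactness for I(1) and I(2) processes in Banach spaces. \cite{Howlett2025} allow any isolated singularity at one in a Banach space, and \cite{HB2026} decompose the process along a finite spectrum. All of these papers expand the inverse of the autoregressive polynomial in a Laurent series. They therefore require the operators to be constant over time.

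Less is known when the operators vary, as they do under regime switching or seasonality. In Euclidean space, \cite{BecRahbek2004} and \cite{Saikkonen2008} give sufficient conditions for switching error correction models to be I(1). Their regimes may depend on the process itself, but fixed cointegrating vectors are assumed from the outset. \cite{Gao2025} give a representation for smoothly varying coefficients. For stationarity, a negative top Lyapunov exponent is sufficient \citep{Brandt1986,BP1992}. It is also necessary for a nonanticipative solution in irreducible iid models \citep{BP1992}; see \cite{Kandji2023} for related results on functional GARCH models. We know of no necessary and sufficient condition for a random coefficient autoregression to be I($d$) with $d\geq1$, even in Euclidean space.

Our main purpose is to provide one. Proposition \ref{main} allows a stationary ergodic sequence of operators, any finite $d$, and innovations with only a logarithmic moment. It shows that as soon as one solution has $d$th differences that are bounded in probability, a full Granger-Johansen representation exists, and it states exactly when this happens. The solution in question may have no moments and may depend on future innovations. With constant operators we recover the representation of \cite{Seo2017} and its extension to poles of any finite order in Banach spaces.

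Our second purpose is to carry over the rest of the I(1) theory. For compact operators, Proposition \ref{count} replaces the spectral condition and the I(1) condition by one inequality for a Lyapunov exponent. Proposition \ref{ione} extends the I(1) condition and the residue formula. It also shows that the attractor space is nonrandom, although the long-run effect of an innovation is random.

Section \ref{prelim} collects background material. Section \ref{arden} contains the results, their proofs and some examples, and Section \ref{conclusion} concludes. The lemmas that take the place of the Laurent expansion are proved in the Appendix.

\section{Preliminaries}\label{prelim}

This section introduces the state spaces, the source of randomness in the operators, and the form of the multiplicative ergodic theorem that we use.

\subsection{Bayes spaces}\label{bayes}

Let $\lambda$ be a Borel probability measure on $\R^k$. The Bayes space $B(\lambda)$ consists of the positive measurable functions, identified when they are proportional $\lambda$-almost everywhere. Its vector operations are $f\oplus g=fg$ and $a\odot f=f^a$. The map $\clr f=\log f-\int\log f\,\mathrm d\lambda$ identifies the subspace $B^2(\lambda)=\{f:\log f\in L^2(\lambda)\}$ with the separable Hilbert space of mean zero functions in $L^2(\lambda)$ \citep{Egozcue2006,Boogaart2014}.

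An element of $B^2(\lambda)$ need not be integrable. This is so even when $\lambda$ is uniform on $[0,1]$, as $f(u)=\exp(u^{-1/3})$ shows. The largest subspace of $B(\lambda)$ whose elements can all be normalized to probability densities is
\[
B^{e}(\lambda)\coloneqq\Big\{f\in B(\lambda):\int f^a\,\mathrm d\lambda<\infty\text{ for all }a\in\R\Big\}.
\]
Its $\clr$ image consists of the mean zero functions $x$ with $\int e^{a|x|}\mathrm d\lambda<\infty$ for all $a$. This is a closed subspace of a Morse-Transue space, and so is a separable Banach space under $\|x\|=\inf\{c>0:\int e^{|x|/c}\mathrm d\lambda\leq2\}$; see \cite{RaoRen1991}. The use of exponential Orlicz norms for densities is due to \cite{PistoneSempi1995}. For $\|y\|\leq1/2$, convexity gives $\int(e^{|y|}-1)^2\mathrm d\lambda\leq\int(e^{2|y|}-1)\mathrm d\lambda\leq2\|y\|$, and hence
\[
\int|e^{x+y}-e^x|\,\mathrm d\lambda\leq\Big(2\|y\|\int e^{2x}\,\mathrm d\lambda\Big)^{1/2}.
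\]
Convergence in $B^e(\lambda)$ thus implies that the normalized densities converge in total variation.

To cover both spaces, we work in an arbitrary real separable Banach space $\X$ and use ordinary notation for its vector operations.

\subsection{Random operators}

Let $\theta$ be an invertible ergodic measure preserving transformation of a Lebesgue probability space $\Omega$. We call $\omega\in\Omega$ the environment. A \emph{stationary operator sequence} is a sequence $T_t=T(\theta^t\omega)$, $t\in\Z$, of bounded linear operators such that $\omega\mapsto T(\omega)x$ is measurable for each $x$. Examples are constant operators, iid operators, operators selected by a stationary ergodic Markov chain, and periodic operators with a uniformly distributed phase. All random elements are defined on a probability space that carries $\omega$, and $E_\omega$ denotes expectation given $\omega$.

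A sequence $(a_t,t\in\Z)$ of vectors or operators is \emph{subexponential} if $\log^+\|a_t\|=o(|t|)$ as $|t|\to\infty$. It \emph{decays exponentially} if $\|a_t\|=O(e^{-c|t|})$ for some $c>0$. By the Borel-Cantelli lemma, an identically distributed sequence with $E\log^+\|a_0\|<\infty$ is almost surely (a.s.) subexponential. Since $|t|\leq|s|+|t-s|$, for subexponential $(a_t)$ and $c>0$ the sequence
\begin{equation}\label{slow}
s\mapsto\sup_t\|a_t\|e^{-c|t-s|}\quad\text{is subexponential.}
\end{equation}
A random sequence $(a_t)$ is \emph{bounded in probability} if $\sup_tP(\|a_t\|>c)\to0$ as $c\to\infty$. Stationarity always means strict stationarity.

\subsection{Operator cocycles}

Let $(L_t)$ be a stationary operator sequence on a separable Banach space $\Y$, with $E\log^+\|L_0\|<\infty$. Put $L(t,s)=L_t\cdots L_{s+1}$ for $t>s$, and $L(s,s)=\id$. Let $\chi(T)$ be the infimum of those $r$ for which finitely many balls of radius $r$ cover the image of the unit ball under $T$. By the subadditive ergodic theorem, the limits
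\[
\gamma_1(L)=\lim_{n\to\infty}n^{-1}\log\|L(n,0)\|,\qquad\kappa(L)=\lim_{n\to\infty}n^{-1}\log\chi(L(n,0))
\]
exist a.s.\ in $[-\infty,\infty)$ and are nonrandom.

We use the following theorem of \citet[Theorem 2.10 and Lemma 2.12]{GTQ2014}; see also \citet[Theorem 3]{Lee2021}. Suppose that $\kappa(L)<c\leq\gamma_1(L)$. Then $\Y$ is the direct sum of finitely many subspaces of finite nonrandom dimension and one closed subspace. The splitting depends measurably on $\omega$, is respected by the cocycle, and has projections that are subexponential along the orbit of $\omega$. On each finite dimensional summand, $n^{-1}\log\|L(n,0)y\|$ has the same nonrandom limit for all $y\neq0$, and this limit is at least $c$. On the remaining summand the upper limit is bounded by a constant smaller than $c$. The limits, repeated according to dimension, are the Lyapunov exponents $\gamma_1(L)\geq\gamma_2(L)\geq\cdots$. If $\kappa(L)=-\infty$ and the list is finite, we continue it with $-\infty$.

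The next lemma records standard consequences of this theorem.

\begin{lemma}\label{met}
Suppose that $\kappa(L)<0$. There are $\alpha>0$ and stationary sequences of projections $P_t^-,P_t^0,P_t^+$, belonging to a direct sum $\Y=\Y_t^-\dotplus\Y_t^0\dotplus\Y_t^+$, for which the following hold a.s.
\begin{enumerate}
\item[\upshape(a)] $L_tP_{t-1}^\bullet=P_t^\bullet L_t$ for $\bullet\in\{-,0,+\}$. The dimensions $m_0$ of $\Y_t^0$ and $m_+$ of $\Y_t^+$ are finite, and count the zero and the positive exponents. On these two families of spaces $L_t$ is bijective, so that $L(t,s)$ is defined there for $t<s$ as well.
\item[\upshape(b)] The sequences $P_t^\bullet$, $L(t,0)|_{\Y_0^0}$ and $L(0,t)|_{\Y_t^0}$ are subexponential.
\item[\upshape(c)] For some subexponential $(K_s)$, all $s\in\Z$ and all $n\geq0$,
\[
\|L(s+n,s)P_s^-\|+\|L(s-n,s)P_s^+\|\leq K_se^{-\alpha n}.
\]
\item[\upshape(d)] $\Y_t^0$ has a basis, depending measurably on $\theta^t\omega$, whose coordinate map onto $\R^{m_0}$ and its inverse are bounded by a nonrandom constant.
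\item[\upshape(e)] Let $y_t=L_ty_{t-1}$ for all $t\in\Z$. Then $(y_t)$ is subexponential if and only if $y_t\in\Y_t^0$ for all $t$. If $(y_t)$ decays exponentially, it is zero.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\gamma_1(L)<0$, take $P_t^-=\id$. Otherwise apply the theorem with $c=0$ and group the summands by sign. This gives (a) and the claim about $P_t^\bullet$.

For (d), apply $P_t^0$ to a fixed dense sequence and normalize the nonzero terms. Choose at each step the first term whose distance from the span of those already chosen exceeds $1/2$. Do the same for $\Y_t^+$. In these bases the two restrictions of $L_t$ are invertible matrices $M_t$ with $E\log^+\|M_0\|<\infty$. Their exponents are finite and sum to $E\log|\det M_0|$. Hence $\log|\det M_0|$ is integrable, and so is $\log^+\|M_0^{-1}\|$ by Cramer's rule. The two-sided Oseledets theorem for matrices \citep[Chapter 3]{Arnold1998} now gives the rest of (b). It also shows that
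\[
k_s^+=1\vee\sup_{n\geq0}e^{\alpha n}\|L(s-n,s)|_{\Y_s^+}\|
\]
is finite for small $\alpha>0$. By uniform boundedness, so is $k_s^-=1\vee\sup_{n\geq0}e^{\alpha n}\|L(s+n,s)|_{\Y_s^-}\|$.

Both sequences satisfy $\log k_s-\log k_{s+1}\leq\alpha+\log^+\|L_{s+1}\|$. By the ergodic theorem, $s^{-1}\log k_s$ has a.s.\ limits in $[-\infty,\infty]$ as $s\to\pm\infty$. These limits are zero, because $s^{-1}\log k_s\to0$ in probability. This proves (c).

If $(y_t)$ in (e) is subexponential, then $P_t^\pm y_t=L(t,s)P_s^\pm y_s\to0$ as $s\to\pm\infty$, by (c). The remaining claims follow from (b).
\end{proof}

\section{Cointegrated AR($p$) processes with random coefficients}\label{arden}

We study the law of motion
\begin{equation}\label{ar}
x_t=A_{1,t}x_{t-1}+\cdots+A_{p,t}x_{t-p}+\varepsilon_t,\qquad t\geq1,
\end{equation}
which in a Bayes space reads $f_t=A_{1,t}f_{t-1}\oplus\cdots\oplus A_{p,t}f_{t-p}\oplus\varepsilon_t$. A \emph{solution} is any random sequence $(x_t,t\geq1-p)$ in $\X$ that satisfies \eqref{ar}. Its initial values may depend in any way on the environment and on the innovations.

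\begin{assumption*}[\textbf{E}]\leavevmode
\begin{itemize}
\item[(i)] Each $(A_{j,t},t\in\Z)$ is a stationary operator sequence on $\X$ with $E\log^+\|A_{j,0}\|<\infty$.
\item[(ii)] Given $\omega$, the innovations $(\varepsilon_t,t\in\Z)$ are independent with laws $\mu_{\theta^t\omega}$, where $\mu$ is a probability kernel. Moreover $E\log^+\|\varepsilon_0\|<\infty$.
\item[(iii)] The closed affine hull of the support of $\mu_\omega$ contains $0$ a.s.
\end{itemize}
\end{assumption*}

\noindent We call the innovations \emph{full} if the hull in (iii) is a.s.\ equal to $\X$. In a Hilbert space this holds when $\mu_\omega$ has a positive definite covariance operator. Condition (iii) is satisfied by full innovations, and by any innovations with conditional mean zero. We use it as follows. If $T(\omega)$ is a bounded operator and $T(\omega)\varepsilon_0$ is a.s.\ constant given $\omega$, then $T(\omega)$ is constant on the hull. Thus $T(\omega)\varepsilon_0=0$ a.s., and $T(\omega)=0$ a.s.\ if the innovations are full.

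Fix an integer $d\geq0$. Adding zero coefficients if necessary, we take $p\geq d$. For a sequence $h$ in $\X$, write
\[
(\mathbb Ah)_t=h_t-\sum_{j=1}^pA_{j,t}h_{t-j},\qquad\vec h_t=(h_t,\ldots,h_{t-p+1})\in\X^p.
\]
Let $\Pi:\X^p\to\X$ be the first coordinate, and let $\iota x=(x,0,\ldots,0)$. The companion operator $\mathcal A_t(u_1,\ldots,u_p)=(\sum_jA_{j,t}u_j,u_1,\ldots,u_{p-1})$ satisfies
\begin{equation}\label{comp}
\vec h_t=\mathcal A_t\vec h_{t-1}+\iota(\mathbb Ah)_t.
\end{equation}

Let $\mathcal S$ be the set of vectors $\vec\pi_0$, where $\pi:\Z\to\X$ is a polynomial of degree less than $d$. For $d=0$ this means $\pi=0$. The set $\mathcal S$ is a closed subspace of $\X^p$, and $\vec\pi_0$ determines the coefficients of $\pi$ continuously. The shift $U\vec\pi_0=\vec\pi_1$ is a bounded operator on $\mathcal S$ with $(U-\id)^d=0$. Hence $U^t$ is a polynomial in $t\in\Z$. Define
\begin{align*}
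\mathcal P_d&\coloneqq\{\pi:\pi\text{ is a nonrandom polynomial},\ \deg\pi<d,\ \mathbb A\pi=0\text{ a.s.}\},\\
V&\coloneqq\{\vec\pi_0:\pi\in\mathcal P_d\}.
\end{align*}
The subspace $V$ is closed. By stationarity $\mathcal P_d$ is invariant under shifts in time, so $UV=V$. By separability, $\mathcal A_t|_V=U|_V$ for all $t$ outside a single null set. Let
\[
J:\X^p\to\Y\coloneqq\X^p/V
\]
be the quotient map. From now on $L_t$ denotes the operator on $\Y$ defined by $L_tJ=J\mathcal A_t$.

\begin{assumption*}[\textbf{Q}]
$\kappa(L)<0$.
\end{assumption*}

\noindent If the $A_{j,t}$ are compact, then a product of $p$ consecutive companion operators is compact, and (Q) holds for every $d$. But (Q) concerns only the quotient, so $V$ may be infinite dimensional; see Remark \ref{constant} and Example \ref{ex2}. We use the notation of Lemma \ref{met} for this $L$.

\begin{proposition}\label{main}
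Under Assumptions $(\mathrm E)$ and $(\mathrm Q)$, the following are equivalent.
\begin{enumerate}
\item[\upshape(i)] For some solution, $(\Delta^dx_t,t\geq d)$ is bounded in probability.
\item[\upshape(ii)] For some solution, $(\Delta^dx_t,t\geq d)$ is stationary.
\item[\upshape(iii)] There are stationary operator sequences $(N_{-\ell,t})$, $1\leq\ell\leq d$, and $(\Psi_{k,t})$, $k\in\Z$, with $k\mapsto\Psi_{k,0}$ decaying exponentially a.s., such that some solution satisfies
\begin{equation}\label{rep}
x_t^*=\xi_{(d),t}+\cdots+\xi_{(1),t}+\nu_t,\qquad t\geq0.
\end{equation}
Here $\nu_t=\sum_{k\in\Z}\Psi_{k,t}\varepsilon_{t-k}$, and $\xi_{(\ell),t}=\sum_{s=1}^t\binom{t-s+\ell-1}{\ell-1}N_{-\ell,s}\varepsilon_s$ is the $\ell$-fold cumulation of $N_{-\ell,t}\varepsilon_t$.
\item[\upshape(iv)] $P_0^0J\iota\varepsilon_0=0$ a.s.
\end{enumerate}
The next condition implies {\upshape(i)--(iv)}, and is equivalent to them if the innovations are full.
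\begin{enumerate}
\item[\upshape(v)] Almost surely, every subexponential $h:\Z\to\X$ with $\mathbb Ah=0$ is a polynomial of degree less than $d$.
\end{enumerate}
Under {\upshape(v)}, every solution as in {\upshape(i)} has the form $x_t=\tau_t+x_t^*+o_t$, where $\tau$ is a random element of $\mathcal P_d$ and $o_t\to0$ exponentially fast a.s.\ as $t\to\infty$.
\end{proposition}

\begin{proof}
\emph{(iii)$\Rightarrow$(ii)$\Rightarrow$(i).} The innovations are subexponential, so the series for $\nu_t$ converges absolutely a.s. For $t\geq d$ we have $\Delta^dx_t^*=\sum_\ell\Delta^{d-\ell}(N_{-\ell,t}\varepsilon_t)+\Delta^d\nu_t$. This is stationary because $(\theta^t\omega,\varepsilon_t)$ is stationary. A stationary sequence is bounded in probability.

\emph{(i)$\Rightarrow$(iv).} Let $x$ be as in (i). We first show that
\begin{equation}\label{tight}
(J\vec x_t,t\geq0)\text{ is bounded in probability.}
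\end{equation}
This is immediate if $d=0$. For $d\geq1$ and $t\geq p$, let $\pi^{(t)}$ be the polynomial of degree less than $d$ that agrees with $x$ at times $t-d+1,\ldots,t$. Fix $n\geq1$. For $-p<k\leq n$, the difference $x_{t+k}-\pi^{(t)}_{t+k}$ is a linear combination of the $\Delta^dx_{t+i}$ with $d-p<i\leq n$, and its coefficients do not depend on $t$. It is therefore bounded in probability as $t$ varies. The same is then true of $\vec x_t-\vec\pi^{(t)}_t$ and of
\[
(\mathbb A\pi^{(t)})_{t+k}=\varepsilon_{t+k}-(\mathbb A(x-\pi^{(t)}))_{t+k},\qquad1\leq k\leq n.
\]
With $c_n$ as in Lemma \ref{rigid},
\[
c_n(\theta^t\omega)\,\|J\vec\pi_t^{(t)}\|\leq\sum_{k=1}^n\|(\mathbb A\pi^{(t)})_{t+k}\|.
\]
The probability of $\{c_n(\theta^t\omega)<c\}$ does not depend on $t$. By Lemma \ref{rigid}(b), it can be made arbitrarily small by choosing $n$ large and then $c>0$ small. This proves \eqref{tight}.

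It follows that $Y_t=P_t^0J\vec x_t$ is bounded in probability, since $\|P^0_t\|$ is stationary. By \eqref{comp},
\[
Y_t=L_tY_{t-1}+P_t^0J\iota\varepsilon_t.
\]
If $m_0=0$, then (iv) is trivial. Otherwise, write this recursion in the coordinates of Lemma \ref{met}(d). By Lemma \ref{met}(b) it meets the conditions of Lemma \ref{entropy}. Hence $P_0^0J\iota\varepsilon_0$ is a.s.\ constant given $\omega$, and it is zero by (E)-(iii).

\emph{(iv)$\Rightarrow$(iii).} Take $R_s$ and $G(t,s)$ from Lemma \ref{lift}, and put
\begin{equation}\label{state}
X_t^*=\sum_{s=1}^tU^{t-s}R_s\iota\varepsilon_s+\sum_{s\in\Z}G(t,s)\iota\varepsilon_s,\qquad t\geq0.
\end{equation}
The series converges absolutely a.s. By (iv) and stationarity, $P_s^0J\iota\varepsilon_s=0$ for every $s$. In $X_t^*-\mathcal A_tX_{t-1}^*$, the first sum contributes $R_t\iota\varepsilon_t$, and by \eqref{green} the second contributes $\iota\varepsilon_t-R_t\iota\varepsilon_t$. Thus $X_t^*=\vec x_t^{\,*}$ for a solution $x^*$.

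The operator $D=\id-U^{-1}$ satisfies $D^d=0$. The binomial series for $U^{n+1}=(\id-D)^{-n-1}$ gives
\[
U^n=\sum_{\ell=1}^d\binom{n+\ell-1}{\ell-1}U^{-1}D^{\ell-1},\qquad n\geq0.
\]
Applying $\Pi$ to \eqref{state}, we obtain \eqref{rep} with
\begin{equation}\label{coef}
N_{-\ell,t}=\Pi U^{-1}D^{\ell-1}R_t\iota,\qquad\Psi_{k,t}=\Pi G(t,t-k)\iota.
\end{equation}

\emph{Condition (v) holds if and only if $m_0=0$.} Suppose that $m_0=0$, and let $h$ be subexponential with $\mathbb Ah=0$. Lemma \ref{met}(e) gives $J\vec h_t=0$ for all $t$. Hence $\vec h_t=U^t\vec h_0\in V$, and $h\in\mathcal P_d$.

Suppose instead that $m_0>0$. Choose $y_0\in\Y_0^0\setminus\{0\}$ and put $y_t=L(t,0)y_0$ for $t\in\Z$. With the map $\rho$ of \eqref{section}, the vectors $w_t=\rho(y_t)-\mathcal A_t\rho(y_{t-1})$ form a subexponential sequence in $V$. Define $v_t\in V$ by $v_0=0$ and $v_t=Uv_{t-1}-w_t$ for $t\in\Z$. Since $U^t$ is a polynomial, $(v_t)$ is subexponential. Then $Z_t=\rho(y_t)+v_t$ satisfies $Z_t=\mathcal A_tZ_{t-1}$. So $h=\Pi Z$ is subexponential, $\mathbb Ah=0$ and $J\vec h_0=y_0\neq0$. By Lemma \ref{rigid}(a), $h$ is not a polynomial of degree less than $d$.

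\emph{Relation of (v) to (iv).} Clearly $m_0=0$ implies (iv). Conversely, if (iv) holds and the innovations are full, then $P_s^0J\iota=0$ for all $s$. Any $X\in\X^p$ equals $\vec h_0$ for a sequence $h$ that vanishes at times $t\leq-p$. By \eqref{comp},
\begin{equation}\label{reach}
JX=\sum_{s=1-p}^0L(0,s)J\iota(\mathbb Ah)_s.
\end{equation}
Hence $P_0^0J=0$, and $m_0=0$.

\emph{The general solution.} Assume (v), let $x$ be as in (i), and put $Z_t=\vec x_t-X_t^*$. Then $Z_t=\mathcal A_tZ_{t-1}$ for $t\geq1$. By \eqref{tight} and Lemma \ref{met}(c),
\[
P_0^+JZ_0=L(0,t)P_t^+JZ_t\to0
\]
in probability, so $P_0^+JZ_0=0$. Since also $P_0^0=0$, Lemma \ref{lift} gives
\begin{equation}\label{hom}
Z_t=U^tR_0Z_0+G(t,0)Z_0,\qquad t\geq0.
\end{equation}
The first coordinates of these two terms are $\tau_t$ and $o_t$.
\end{proof}

\noindent In what follows, $x^*$ is the solution given by \eqref{state} and \eqref{coef}.

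\begin{remark}\label{constant}
Let $\Omega$ be a single point, so that the operators are constant. They need not be compact. Suppose that $A(z)=\id-\sum_jz^jA_j$ is invertible on the closed unit disk except at $z=1$, where its inverse has a pole of order $d$. The spectrum of the companion operator then consists of a pole of order $d$ at one and a compact subset of the open unit disk. The spectral subspace at one is $\ker(\id-\mathcal A)^d$, which equals $V$. Thus $L$ has spectral radius less than one, and (Q) and (v) hold with $m_+=0$. Comparing responses to a single innovation gives
\[
A(z)^{-1}=\sum_{\ell=1}^dN_{-\ell}(1-z)^{-\ell}+\sum_{k\geq0}\Psi_kz^k.
\]
So \eqref{rep} contains the representation in \citet[Proposition 4.2]{Seo2017}. It also contains the common trends representations for poles of finite order in \cite{FP2020} and \cite{Howlett2025}.
\end{remark}

\begin{remark}
Take $\X=B^e(\lambda)$. Then every term of \eqref{rep} is a proper probability density, and the series for $\nu_t$ converges in total variation. The reference measure may have unbounded support, a case left aside by \cite{Seo2017}.
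\end{remark}

\begin{remark}
Assumption (Q) cannot simply be dropped. Let $p=1$ and $d=0$, and let $A_1e_j=(1-1/j)e_j$ for an orthonormal basis $(e_j)$ of a Hilbert space. Give $\varepsilon_t$ independent $N(0,j^{-2})$ coordinates. The innovations are full and (v) holds. For any solution, however, the coordinates converge in law to independent centered normal variables with variances $1/(2j-1)$. These variances are not summable, so (i) fails.
\end{remark}

Call a solution \emph{nonanticipative} if $\vec x_0$ and $(\varepsilon_t,t\geq1)$ are independent given $\omega$. The next result says when such a solution can be chosen. For compact operators it reduces both questions to a count, which extends the count of unit roots in \citet[Chapter 4]{Johansen1995}.

\begin{proposition}\label{count}
Let Assumptions $(\mathrm E)$ and $(\mathrm Q)$ hold.
\begin{enumerate}
\item[\upshape(a)] Some nonanticipative solution satisfies {\upshape(i)} if and only if $(P_0^0+P_0^+)J\iota\varepsilon_0=0$ a.s. In that case $x^*$ is nonanticipative and the terms of $\nu_t$ with $k<0$ vanish. For full innovations, this happens if and only if {\upshape(v)} holds and $\gamma_1(\mathcal A)\leq0$.
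\item[\upshape(b)] Let the $A_{j,t}$ be compact and the innovations full. Let $m$ be the number of zero exponents of $\mathcal A$, and let $r_d=\dim\mathcal P_d$. Then $r_d\leq m$, and {\upshape(i)--(v)} hold if and only if $r_d=m$. If they hold for some $d$, they hold for $d=m$. A nonanticipative solution with stationary $d$th differences exists if and only if
\[
\gamma_{r_d+1}(\mathcal A)<0.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Sufficiency follows from \eqref{state} and the last claim of Lemma \ref{lift}. For necessity, let $x$ be nonanticipative and satisfy (i). Then (iv) holds. Moreover,
\[
L(0,t)P_t^+J\vec x_t=P_0^+J\vec x_0+\sum_{s=1}^tL(0,s)P_s^+J\iota\varepsilon_s,
\]
and the left side tends to zero in probability by \eqref{tight} and Lemma \ref{met}(c). Hence
\[
P_0^+J\vec x_0=-\sum_{s\geq1}L(0,s)P_s^+J\iota\varepsilon_s.
\]
Given $\omega$, the two sides are equal and independent, so they are constant. The first term of the series is conditionally independent of the others, and so is constant too. By (E)-(iii), $P_1^+J\iota\varepsilon_1=0$ a.s.

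For full innovations, \eqref{reach} shows that the condition is equivalent to $m_0=m_+=0$. In that case \eqref{hom} holds for every $Z_0$, so $\gamma_1(\mathcal A)\leq0$. If $m_+>0$, then $\gamma_1(\mathcal A)\geq\gamma_1(L)>0$.

(b) Apply Lemma \ref{met}(e) to $\mathcal A$ itself. The subexponential solutions of $\mathbb Ah=0$ form a space of dimension $m$. By Lemma \ref{rigid}(a), those that are polynomials of degree less than $d$ are exactly the elements of $\mathcal P_d$. So $r_d\leq m$, and (v) is equivalent to $r_d=m$. Differencing an element of $\mathcal P_d$ of degree $k$ yields $k+1$ linearly independent elements, so $k<m$. This gives the claim about $d=m$. Finally, $\gamma_{r_d+1}(\mathcal A)<0$ says that at most $r_d$ exponents are nonnegative. As $r_d\leq m$, this is equivalent to $r_d=m$ and $\gamma_1(\mathcal A)\leq0$.
\end{proof}

We turn to the I(1) case. Write $A_t(z)=\id-\sum_jz^jA_{j,t}$, let $A_t^{(1)}(z)$ be its derivative, and define the nonrandom subspace
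\[
\mathfrak A\coloneqq\{v\in\X:A_0(1)v=0\text{ a.s.}\}.
\]

\begin{proposition}\label{ione}
Let Assumptions $(\mathrm E)$ and $(\mathrm Q)$ and condition {\upshape(v)} hold for some $d\geq1$. They hold for $d=1$ if and only if
\begin{equation}\label{joh}
v\in\mathfrak A,\quad w\in\X,\quad A_0^{(1)}(1)v=A_0(1)w\text{ a.s.}\quad\Longrightarrow\quad v=0.
\end{equation}
In that case $x_t^*=\sum_{s=1}^tN_s\varepsilon_s+\nu_t$ with $N_s=N_{-1,s}$, and the following hold.
\begin{enumerate}
\item[\upshape(a)] Almost surely, $(N_t)$ is the only subexponential sequence of bounded operators from $\X$ to $\mathfrak A$ such that, for all $t\in\Z$,
\begin{equation}\label{res}
N_t=\sum_{j=1}^pN_{t+j}A_{j,t+j},\qquad\sum_{j=1}^p\sum_{i=0}^{j-1}N_{t+i}A_{j,t+i}\big|_{\mathfrak A}=\id_{\mathfrak A}.
\end{equation}
\item[\upshape(b)] Let the innovations be full, and let $g$ be a bounded linear functional on $\X$. If $g$ vanishes on $\mathfrak A$, then $g(x_t^*)$ is stationary. Otherwise $g(x_t^*)$ is not bounded in probability. Thus $\mathfrak A$ is the attractor space, and its annihilator is the cointegrating space.
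\end{enumerate}
\end{proposition}

\begin{proof}
Under (v), the subexponential solutions of $\mathbb Ah=0$ are the elements of $\mathcal P_d$. So (v) holds for $d=1$ if and only if $\mathcal P_d=\mathcal P_1$, and then $V$ and $L$ are unchanged. Since $\mathcal P_d$ is closed under differencing, this equality fails exactly when $\mathcal P_d$ contains some $\pi_t=tv+w$ with $v\neq0$. Such a $v=\Delta\pi$ must lie in $\mathfrak A$. For $v\in\mathfrak A$ we have $(\mathbb A\pi)_t=A_t(1)w-A_t^{(1)}(1)v$. This proves the first claim. Now take $d=1$, so that $U=\id$.

(a) We claim that every finitely supported sequence $e$ in $\X$ has a unique decomposition
\begin{equation}\label{dec}
e=\mathbb A\big(h+v\one_{[0,\infty)}\big),\qquad h\text{ decaying exponentially},\quad v\in\mathfrak A,
\end{equation}
and that $v=\sum_tN_te_t$. By linearity, it suffices for existence to take $e=x\one_{\{s\}}$. Lemma \ref{lift} shows that $\mathbb A$ maps the sequence $\Pi G(t,s)\iota x+N_sx\,\one_{[s,\infty)}(t)$ to $e$. As $\one_{[s,\infty)}-\one_{[0,\infty)}$ has finite support, this gives \eqref{dec} with $v=N_sx$. For uniqueness, let $e=0$. By (v), the sequence $h+v\one_{[0,\infty)}$ is constant. Its limits at $\pm\infty$ then give $v=0$ and $h=0$.

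Taking $e=\mathbb A(x\one_{\{t\}})$ gives the first equation in \eqref{res}. Next take $e=\mathbb A(v\one_{[t,\infty)})$ with $v\in\mathfrak A$. Its only nonzero terms are $e_{t+i}=\sum_{j>i}A_{j,t+i}v$ for $0\leq i<p$, and we obtain the second equation.

Conversely, let $(N_t')$ be subexponential and satisfy \eqref{res}. The first equation gives $\sum_tN_t'(\mathbb Ah)_t=0$ whenever $h$ decays exponentially, since the series converges absolutely and may be rearranged. The second gives $\sum_tN_t'(\mathbb A(v\one_{[0,\infty)}))_t=v$. By \eqref{dec}, $\sum_tN_t'e_t=\sum_tN_te_t$ for all finitely supported $e$. Hence $N'=N$.

(b) If $g$ vanishes on $\mathfrak A$, then $g(x_t^*)=g(\nu_t)$. If $g(x_t^*)$ is bounded in probability, so is $\sum_{s=1}^tg(N_s\varepsilon_s)$. Lemma \ref{entropy} with $M_t=1$ shows that $g(N_0\varepsilon_0)$ is constant given $\omega$. By fullness $g\circ N_t=0$ a.s.\ for all $t$. The second equation in \eqref{res} then shows that $g$ vanishes on $\mathfrak A$.
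\end{proof}

\begin{remark}
Let the operators be constant and compact, and let $\mathbf P$ be a projection on $\ran A(1)$. Condition \eqref{joh} says that $(\id-\mathbf P)A^{(1)}(1)$ is injective from $\ker A(1)$ to $\ran(\id-\mathbf P)$. These spaces have the same finite dimension, so this is Assumption (N)-(iii) of \cite{Seo2017}. The equations \eqref{res} become $NA(1)=0$ and $-NA^{(1)}(1)|_{\ker A(1)}=\id$. They yield the residue formula of that paper,
\[
N=-\big[(\id-\mathbf P)A^{(1)}(1)|_{\ker A(1)}\big]^{-1}(\id-\mathbf P).
\]
\end{remark}

The examples below show that the order of integration cannot be found by applying the constant coefficient theory to each regime or to the mean operators. In all three we assume (E) with full innovations.

\begin{example}[A random speed of adjustment]
We randomize the operator in the numerical example of \cite{Seo2017}. Let $(e_j)$ be an orthonormal basis of $B^2(\lambda)$, let $p=1$, and set
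\[
A_{1,t}e_1=e_1,\qquad A_{1,t}e_j=(2^{1-j}a_t)\odot e_j,\quad j\geq2.
\]
Here $a_t=a(\theta^t\omega)$ is positive and not a.s.\ constant, and $\beta=E\log_2a_0$ is finite. For every $d\geq1$, the space $\mathcal P_d$ is spanned by the constant $e_1$. The exponents are $0$ and $(\beta+1-j)\log2$ for $j\geq2$. By Proposition \ref{count}, an I(1) solution exists if and only if $\beta\notin\{1,2,\ldots\}$. It can be chosen nonanticipative if and only if $\beta<1$. If $\beta$ is a positive integer, no solution is integrated of any finite order.
\end{example}

\begin{example}[Infinitely many trends]\label{ex2}
In any $\X$, let $\Delta x_t=a_t\Delta x_{t-1}+\varepsilon_t$, where the $a_t$ are iid and equal $2$ or $1/8$ with probability one half each. For $d=1$ we have $V=\{(v,v):v\in\X\}$, and $L_t$ is multiplication by $a_t$. Since $E\log a_0<0$, both (Q) and (v) hold, and $\mathfrak A=\X$. The solution of \eqref{res} is
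\[
N_t=(1+a_{t+1}+a_{t+1}a_{t+2}+\cdots)\id.
\]
Thus there is a nonanticipative I(1) solution. Yet one regime is explosive, and so is the mean law of motion, because $Ea_0=17/16$.
\end{example}

\begin{example}[A switching cointegrating relation]
Let $\X=\R^2$, $p=1$ and $A_{1,t}(u_1,u_2)=(u_1,b_tu_1)$, where $b_t$ is not a.s.\ constant. Each value of $A_{1,t}$ is a projection, and so defines an I(1) law of motion. However, $h_t=(1,b_t)$ is a subexponential solution of $\mathbb Ah=0$ that is not a polynomial. Hence no solution has differences of any order that are bounded in probability.
\end{example}

\section{Concluding remarks}\label{conclusion}

We have shown that the Granger-Johansen representation extends to stationary ergodic operators, and that it exists whenever some solution has $d$th differences that are bounded in probability. For full innovations the criterion involves only the homogeneous equation. The results do not cover regimes that respond to past values of the process. Nor do they cover the integration of infinite order that \cite{Howlett2025} study for constant operators.

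\section{Appendix}

\subsection{Useful lemmas}

Assumptions (E) and (Q) are in force throughout. The first lemma shows that polynomial solutions of the homogeneous equation cannot depend on the environment, and gives a quantitative form of this fact. Define
\[
c_n(\omega)\coloneqq\inf\Big\{\sum_{t=1}^n\|(\mathbb A\pi)_t\|:\deg\pi<d,\ \|J\vec\pi_0\|=1\Big\},
\]
with $c_n=1$ if there is no such polynomial. By separability, $c_n$ is measurable.

\begin{lemma}\label{rigid}
The following hold for almost every $\omega$.
\begin{enumerate}
\item[\upshape(a)] Every polynomial $\pi$ of degree less than $d$ with $(\mathbb A\pi)_t=0$ for all $t\geq1$ belongs to $\mathcal P_d$.
\item[\upshape(b)] $c_n(\omega)>0$ for all large $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Define a stationary operator sequence $\Lambda_t:\mathcal S\to\X$ by $\Lambda_t\vec\pi_0=\pi_0-\sum_jA_{j,t}\pi_{-j}$. Then $(\mathbb A\pi)_t=\Lambda_tU^t\vec\pi_0$. Let $W$ be the closed subspace $\{w\in\mathcal S:\Lambda_0w=0\text{ a.s.}\}$. Outside one null set, every $\Lambda_t$ vanishes on $W$, and the following holds for all $w\in\mathcal S\setminus W$ simultaneously: there are $C,\delta>0$ such that
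\begin{equation}\label{recur}
\|\Lambda_t\|\leq C\quad\text{and}\quad\|\Lambda_tw\|>\delta\quad\text{for infinitely many }t\geq1.
\end{equation}
To see this, choose rational $C,\delta>0$ with $P(\|\Lambda_0\|\leq C,\|\Lambda_0w\|>3\delta)>0$. Choose $w'$ in a fixed countable dense set with $C\|w-w'\|<\delta$. The event $\{\|\Lambda_0\|\leq C,\|\Lambda_0w'\|>2\delta\}$ has positive probability, so by ergodicity $\theta^t\omega$ visits it infinitely often a.s. Each visit gives the inequalities in \eqref{recur}, and only countably many events are involved.

Now let $\pi$ be as in (a), and write $U^t\vec\pi_0=\sum_{i<d}t^iv_i$ with $v_i\in\mathcal S$. Suppose that some $v_i$ is outside $W$, and take the largest such $i$. Then
\[
\Lambda_tv_i=-\sum_{j<i}t^{j-i}\Lambda_tv_j,\qquad t\geq1.
\]
The right side tends to zero along any sequence of times on which $\|\Lambda_t\|$ is bounded. This contradicts \eqref{recur}. Hence $U^t\vec\pi_0\in W$ for all $t\in\Z$. The same polynomial $\pi$ therefore satisfies $\mathbb A\pi=0$ in almost every environment, that is, $\pi\in\mathcal P_d$.

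(b) Since $V\subset\mathcal S$, the space $J\mathcal S$ is closed in $\Y$. Let $\bar U$ be the operator on it induced by $U$. The formula $T_nJ\vec\pi_0=((\mathbb A\pi)_1,\ldots,(\mathbb A\pi)_n)$ defines a bounded operator $T_n:J\mathcal S\to\X^n$. For $y=J\vec\pi_0$, \eqref{comp} gives
\begin{equation}\label{resid}
\bar U^ny-L(n,0)y=\sum_{t=1}^nL(n,t)J\iota(T_ny)_t.
\end{equation}

Suppose that $T_n$ is not bounded below on any closed subspace of finite codimension. We can then choose unit vectors $y_i$ with $T_ny_i\to0$, each lying in the kernels of norming functionals for its predecessors. For $i\neq j$ we have $\|y_i-y_j\|\geq1$, and so $\|\bar U^n(y_i-y_j)\|\geq\|U^{-n}\|^{-1}$. By \eqref{resid}, $\bar U^ny_i-L(n,0)y_i\to0$. Therefore
\[
\chi(L(n,0))\geq\tfrac12\|U^{-n}\|^{-1}.
\]
By (Q) the left side decays exponentially in $n$, whereas $\|U^{-n}\|$ grows at most polynomially. So this cannot happen for large $n$.

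It follows that, for all large $n$, the operator $T_n$ has closed range and a finite dimensional kernel. The kernels decrease with $n$, and their intersection is $\{0\}$ by (a). Hence $T_n$ is eventually injective with closed range, and thus bounded below.
\end{proof}

The second lemma shows that a recursion with only zero exponents cannot absorb independent noise, however its initial value is chosen. Writing entropy increments of a random walk as mutual information is an idea from \cite{KV1983}. The use of entropy to exploit vanishing exponents is in the spirit of \cite{Ledrappier1986}.

\begin{lemma}\label{entropy}
Let $(M_t)$ be a stationary operator sequence of invertible $m\times m$ matrices. Put $\Phi_t=M_t\cdots M_1$ and $\Phi_0=\id$, and suppose that $\log\|\Phi_t^{\pm1}\|=o(t)$ a.s.\ as $t\to\infty$. Let $F_t:\X\to\R^m$ be an a.s.\ subexponential stationary operator sequence, and put $\eta_t=F_t\varepsilon_t$. If some random sequence satisfying
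\[
Y_t=M_tY_{t-1}+\eta_t,\qquad t\geq1,
\]
is bounded in probability, then $\eta_0$ is a.s.\ constant given $\omega$.
\end{lemma}

\begin{proof}
\emph{Discretization.} Fix $n\geq1$. Let $\beta_n\geq1$ be the maximum of $\|\Phi_t\|$, $\|\Phi_t^{-1}\|$ and $\|F_t\|$ over $0\leq t\leq n$. Then $\log\beta_n=o(n)$ a.s. Put $\delta=1/(n^2\beta_n)$, and let $[\,\cdot\,]$ denote coordinatewise rounding down to $\delta\Z^m$. For $1\leq t\leq n$, define
\[
S_0=\big[Y_0\one\{|Y_0|\leq n\}\big],\qquad\zeta_t=[\Phi_t^{-1}\eta_t],\qquad S_t=S_{t-1}+\zeta_t.
\]
Since $\Phi_t^{-1}Y_t=Y_0+\sum_{s=1}^t\Phi_s^{-1}\eta_s$, on the event $\{|Y_0|\leq n\}$ we have
\begin{equation}\label{approx}
|\Phi_tS_t-Y_t|+|\Phi_t\zeta_t-\eta_t|\leq3\sqrt m/n.
\end{equation}

\emph{Entropy.} All entropies $H$ and mutual informations $I$ are computed for the conditional law given $\omega$. Comparison with the distribution on $\Z^m$ proportional to $(1+|k|)^{-m-1}$ gives $H(S_t)\leq C+(m+1)E_\omega\log(1+|S_t|/\delta)$. Hence
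\[
\max_{0\leq t\leq n}H(S_t)\leq H_n\coloneqq C'\Big(1+\log n+\log\beta_n+E_\omega\max_{1\leq s\leq n}\log^+\|\varepsilon_s\|\Big),
\]
where $C$ and $C'$ depend only on $m$. The maximum of $n$ identically distributed integrable variables has mean $o(n)$. Therefore $H_n/n\to0$ in probability.

Given $\omega$, the $\zeta_t$ are independent of one another, though perhaps not of $S_0$. Data processing and the chain rule give
\[
\sum_{t=1}^nI(\zeta_t;S_{t-1})\leq\sum_{t=1}^nI(\zeta_t;S_0,\zeta_1,\ldots,\zeta_{t-1})=I(\zeta_1,\ldots,\zeta_n;S_0)\leq H(S_0).
\]
Since $H(S_t\mid\zeta_t)=H(S_{t-1}\mid\zeta_t)$, we also have
\[
I(\zeta_t;S_t)=H(S_t)-H(S_{t-1})+I(\zeta_t;S_{t-1}).
\]
Summing over $t$ gives $\sum_{t=1}^nI(\zeta_t;S_t)\leq H(S_n)$. Both sums of informations are thus at most $H_n$.

\emph{Characteristic functions.} Fix $u\in\R^m$. Let $\hat a_t$, $\hat b_t$ and $\hat\varphi_t$ be the conditional characteristic functions at $u$ of $\Phi_tS_t$, $\Phi_tS_{t-1}$ and $\Phi_t\zeta_t$. Apply Pinsker's inequality to $S_t=S_{t-1}+\zeta_t$ and to $S_{t-1}=S_t-\zeta_t$. This gives
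\[
|\hat a_t-\hat b_t\hat\varphi_t|\leq\sqrt{2I(\zeta_t;S_{t-1})},\qquad|\hat b_t-\hat a_t\overline{\hat\varphi_t}|\leq\sqrt{2I(\zeta_t;S_t)}.
\]
The sum of the two left sides is at least $|\hat a_t|(1-|\hat\varphi_t|^2)$. By the Cauchy-Schwarz inequality,
\[
\frac1n\sum_{t=1}^n|\hat a_t|(1-|\hat\varphi_t|^2)\leq\min\big\{1,\,2\sqrt{2H_n/n}\big\}.
\]
Let $a_t(u)$ and $\varphi_t(u)$ be the conditional characteristic functions of $Y_t$ and $\eta_t$. Take expectations, and use \eqref{approx} together with $P(|Y_0|>n)\to0$. For every $u$ we obtain
\begin{equation}\label{limit}
\frac1n\sum_{t=1}^nE\big[|a_t(u)|(1-|\varphi_t(u)|^2)\big]\to0.
\end{equation}

\emph{Conclusion.} Suppose that the conditional law of $\eta_0$ is not a point mass with probability $q>0$. If the support of a law contains points $y\neq y'$, its characteristic function can have modulus one at $u$ only if $\langle u,y-y'\rangle\in2\pi\Z$. Such $u$ form a Lebesgue null set. By Fubini's theorem, $P(|\varphi_0(u)|<1)\geq q$ for almost every $u$.

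Since $(Y_t)$ is bounded in probability, $\sup_tE|1-a_t(u)|\to0$ as $u\to0$. We may therefore choose $u$, and then $c>0$, such that
\[
\sup_tP\big(|a_t(u)|<1/2\big)\leq q/4,\qquad P\big(1-|\varphi_0(u)|^2>c\big)\geq q/2.
\]
The sequence $\varphi_t(u)$ is stationary, so every expectation in \eqref{limit} is at least $cq/8$. This is a contradiction.
\end{proof}

The last lemma splits the response to an impulse into a permanent part and a transitory part. In the quotient we use the usual Green function of a hyperbolic cocycle \citep[Section 5.6]{Arnold1998}. It has to be lifted to $\X^p$, where $V$ need not be complemented. By the theorem of \cite{BartleGraves1952}, there are a constant $c$ and a continuous, possibly nonlinear map $\rho:\Y\to\X^p$ with
\begin{equation}\label{section}
J\rho(y)=y,\qquad\|\rho(y)\|\leq c\|y\|.
\end{equation}

\begin{lemma}\label{lift}
There are operators $R_s:\X^p\to V$ and $G(t,s):\X^p\to\X^p$ such that $(R_s)$ and, for each $k$, $(G(s+k,s))$ are stationary operator sequences, and the following hold a.s. For some subexponential $(C_s)$,
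\[
\|R_s\|\leq C_s,\qquad\|G(t,s)\|\leq C_se^{-\alpha|t-s|/2}.
\]
If $P_s^0JX=0$, then $r=R_sX$ and $z_t=G(t,s)X$ give the only solution of
\begin{equation}\label{green}
z_t-\mathcal A_tz_{t-1}=\one\{t=s\}(X-r),\qquad t\in\Z,
\end{equation}
with $r\in V$ and $(z_t)$ decaying exponentially. If also $P_s^+JX=0$, then $G(t,s)X=0$ for $t<s$.
\end{lemma}

\begin{proof}
For uniqueness, let $X=0$. Then $Jz_t=L_tJz_{t-1}$ for all $t$, so $z_t\in V$ by Lemma \ref{met}(e). Thus $z_t=Uz_{t-1}$ for $t\neq s$, and $z$ is a polynomial on each of $\{t\geq s\}$ and $\{t<s\}$. Since it decays, $z=0$, and then $r=0$.

For existence, let $P_s^0JX=0$ and define
\[
y_t=\begin{cases}L(t,s)P_s^-JX,&t\geq s,\\-L(t,s)P_s^+JX,&t<s.\end{cases}
\]
Then $y_t-L_ty_{t-1}=\one\{t=s\}JX$. Hence
\[
w_t\coloneqq\rho(y_t)-\mathcal A_t\rho(y_{t-1})-\one\{t=s\}X
\]
lies in $V$. By Lemma \ref{met}(c), \eqref{section}, and \eqref{slow} applied to $(\mathcal A_t)$, there is a subexponential $(C_s')$ such that $\|w_t\|\leq C_s'e^{-3\alpha|t-s|/4}\|X\|$. As $U^k$ is a polynomial in $k$, the series
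\[
r=-\sum_{k\in\Z}U^{s-k}w_k,\qquad
v_t=\begin{cases}\sum_{k>t}U^{t-k}w_k,&t\geq s,\\-\sum_{k\leq t}U^{t-k}w_k,&t<s,\end{cases}
\]
converge in $V$. Direct substitution gives $v_t-Uv_{t-1}=-w_t-\one\{t=s\}r$. So $z_t=\rho(y_t)+v_t$ solves \eqref{green}.

Every index $k$ in the sum for $v_t$ satisfies $|k-s|=|k-t|+|t-s|$. This yields $\|r\|\leq C_s\|X\|$ and $\|z_t\|\leq C_se^{-\alpha|t-s|/2}\|X\|$ with $(C_s)$ subexponential. If $P_s^+JX=0$, then $y_t$, $w_t$ and $v_t$ vanish for $t<s$, and so does $z_t$.

By uniqueness, $(r,z)$ is linear in $X\in\ker P_s^0J$. To extend it to $\X^p$, let $\rho_s:\Y_s^0\to\X^p$ be the linear map that agrees with $\rho$ on the basis of Lemma \ref{met}(d). Then $\id-\rho_sP_s^0J$ is a subexponential sequence of projections on $\ker P_s^0J$. We define $R_s$ and $G(t,s)$ by composing with these projections. Every step of the construction is measurable and depends on $(\omega,s,t)$ only through $\theta^s\omega$ and $t-s$. This gives the stationarity claimed.
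\end{proof}

\end{document}
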